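# The Number of Criteria Needed to Vectorize Well-Posedness in Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider set optimization problems on metric spaces whose values are compact subsets of a fixed ball of $\mathbb R^m$, $m\ge2$. A vectorization is a continuous, order preserving rule, independent of the problem, which replaces each value by finitely many real criteria depending on an auxiliary variable in a compact space. We determine how many criteria are needed for each of the three kinds of well-posedness of Zhang, Li and Teo. One convex vectorization with three criteria recovers exactly the minimizers of every such problem, together with well-posedness at them, while two criteria cannot always recover the minimizers. For weak minimizers, and for extended well-posedness of cone lower semi-continuous problems, the least number is two, but no finite number suffices if the vectorization must be convex. No vectorization recovers the minimizers and preserves generalized well-posedness, even on convex problems with two variables. We also find the optimal worst-case loss of accuracy, and prove that the three criteria preserve Hölder well-posedness of finite-dimensional convex problems, with a change of exponent.

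**Keywords:** Well-posedness; Set optimization; Vectorization; Gerstewitz's function; Forcing function.

## 1 Introduction

A minimization problem is well-posed in the sense of Tykhonov [1] when points with almost optimal values must approach the solution. The scalar theory is presented in [2]. For vector problems, a common approach is to construct a scalar problem whose well-posedness is equivalent to that of the given one (see [3]).

In set optimization, introduced by Kuroiwa [4], the values are sets and are compared as a whole. Zhang, Li and Teo [5] defined well-posedness at a minimizer, generalized well-posedness and extended well-posedness for these problems. Using the generalized Gerstewitz function of [6], they related each notion to a scalar problem. Further scalarizations were given in [7, 8]. The scalar problems of [5] require global knowledge of the set problem. The first contains a minimizer, the second contains all minimizers, and evaluating the third requires a minimization over the feasible set.

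Vectorization aims at a single replacement problem which needs no such knowledge. Jahn [9] obtained one with infinitely many criteria for convex values, and its discretization was studied in [10]. Special classes which reduce to vector problems appear in [11]. Eichfelder, Quintana and Rocktäschel [12] gave a scheme with $mp$ criteria for compact values in $\mathbb R^m$. It approximates the weak minimizers as $p\to\infty$, and has exactness properties for particular classes, such as maps with polytope values or a convex graph (see also [13]). Its efficient points need not give minimizers in Kuroiwa's sense [12, Example 3.3]. These results do not tell us whether a fixed finite number of criteria can serve all problems, or which kinds of well-posedness can survive the replacement.

We answer both questions for problems with compact values in a fixed ball of $\mathbb R^m$, $m\ge2$. We allow every replacement of the form
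$$\text{minimize } V(I(x),t),\qquad (x,t)\in X\times T,$$
where $T$ is compact and $V$ is continuous, $\mathbb R^q$-valued, increasing in the set, and independent of $(X,I)$. The three notions of [5] behave very differently.

**(i)** Minimizers, together with well-posedness at them, need exactly three criteria. One can take $T=[0,1]$ and $V$ convex and Lipschitz (Theorems 3.1 and 3.2).

**(ii)** Minimizers, together with generalized well-posedness, cannot be represented by any finite number of criteria (Theorem 4.1).

**(iii)** Weak minimizers, together with extended well-posedness of $C$-lower semi-continuous problems, need exactly two criteria (Theorem 5.1). If $V$ is convex, the weak minimizers of convex problems with $n$ variables already need at least $mn$ criteria (Theorem 5.2).

The positive results encode sets by a real number, and we do not propose them as numerical methods. In the worst case an error $\delta$ in the criteria becomes an error of order $(\log 1/\delta)^{-1/(m-1)}$ in the sets, and no vectorization does better. For finite-dimensional convex problems, however, a quantitative Helly theorem shows that the same three criteria preserve forcing functions of power type (Theorem 3.3).

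Section 2 contains the definitions and two lemmas. Sections 3, 4 and 5 treat the three kinds of well-posedness in the order above.

## 2 Preliminaries and Vectorizations of $(X,I)$

Fix $m\ge2$, a closed convex pointed cone $C\subset\mathbb R^m$ and $k_0\in\operatorname{int}C$. Let $D$ be the closed Euclidean unit ball; other balls reduce to it by translation and scaling. Let $\mathcal K$ be the family of nonempty compact subsets of $D$. It is compact in the Hausdorff metric $h$.

We write $A\le_C B$ for $B\subset A+C$, and $A\le_{\operatorname{int}C}B$ for $B\subset A+\operatorname{int}C$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. A vector $w$ *dominates* $z$ if $w\le z$ and $w\ne z$. For $r\in\mathbb R$ put $r^\pm=\max\{\pm r,0\}$.

The function $\varphi(y)=\min\{r:y\in rk_0-C\}$ is sublinear, and hence Lipschitz with some constant $L$. On nonempty compact sets, the generalized Gerstewitz function of [6] is
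$$G(A,B)=\max_{b\in B}\min_{a\in A}\varphi(a-b).$$
Put $g_y(A)=G(A,\{y\})$, so that $G(A,B)=\max_{y\in B}g_y(A)$.

**Lemma 2.1** (cf. [5, 6]) *For nonempty compact sets the following hold.*

**(i)** *$G(A,B)\le r$ iff $A\le_C B+rk_0$, and $G(A,B)<r$ iff $A\le_{\operatorname{int}C}B+rk_0$.*

**(ii)** *$G(A,A)=0$, $G(A,B')\le G(A,B)+G(B,B')$ and $G(A,B)\le Lh(A,B)$. Hence $G$ is increasing in its first argument and $L$-Lipschitz in each argument.*

**(iii)** *$G(\lambda A+(1-\lambda)A',B)\le\lambda G(A,B)+(1-\lambda)G(A',B)$ for $\lambda\in[0,1]$.*

**Proof.** We have $\varphi(y)\le r$ iff $rk_0-y\in C$, and $\varphi(y)<r$ iff $rk_0-y\in\operatorname{int}C$. This gives (i). Clearly $G(A,A)\le0$. Minimizing a nonzero element of the dual cone $C^*$ over $A$ shows that $A\not\subset A+\operatorname{int}C$, so $G(A,A)=0$. The other assertions follow from the sublinearity and Lipschitz continuity of $\varphi$. $\square$

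A *problem* $(X,I)$ consists of a nonempty metric space $X$ and a map $I:X\to\mathcal K$. A point $v$ is a *minimizer* if $I(x)\le_C I(v)$ implies $I(v)\le_C I(x)$. It is a *weak minimizer* if $G(I(x),I(v))\ge0$ for all $x\in X$. The map $I$ is *$C$-lower semi-continuous* if all sets $\{x:I(x)\le_C A\}$, $A\subset\mathbb R^m$, are closed.

By a *convex problem with $n$ variables* we mean that $X\subset\mathbb R^n$ is compact and convex, $I$ is $h$-continuous, and
$$I(\lambda x+(1-\lambda)x')\le_C\lambda I(x)+(1-\lambda)I(x')\qquad(x,x'\in X,\ 0\le\lambda\le1).$$

Lemma 2.1 puts the definitions of [5] in the following form.

**Definition 2.1** ([5]) *The problem $(X,I)$ is*

**(i)** *$k_0$-well-posed at a minimizer $v$ if $\limsup_k G(I(x_k),I(v))\le0$ implies $x_k\to v$;*

**(ii)** *generalized $k_0$-well-posed if $\{x_k\}$ has a subsequence converging to a minimizer whenever $\limsup_k G(I(x_k),I(v_k))\le0$ for some minimizers $v_k$;*

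**(iii)** *extended $k_0$-well-posed if $\{x_k\}$ has a subsequence converging to a weak minimizer whenever $\liminf_k\inf_{x\in X}G(I(x),I(x_k))\ge0$.*

The sequences in (ii) and (iii) are called generalized and extended minimizing sequences.

The same definitions apply to maps into $\mathbb R^q$, with cone $\mathbb R^q_+$ and direction $\mathbf 1$. Then $G$ becomes $\Delta(w,z)=\max_j(w_j-z_j)$. In that case we speak of *efficient* and *weakly efficient* points and omit the prefix $k_0$.

**Definition 2.2** *A vectorization with $q$ criteria consists of a nonempty compact metric space $T$ and a continuous map $V:\mathcal K\times T\to\mathbb R^q$ such that $A\le_C B$ implies $V(A,t)\le V(B,t)$. It is convex if $T$ is a convex subset of a normed space and*
$$V(\lambda A+(1-\lambda)B,\lambda s+(1-\lambda)t)\le\lambda V(A,s)+(1-\lambda)V(B,t)\qquad(0\le\lambda\le1).$$

*The lift of $(X,I)$ is the problem of minimizing $V(I(x),t)$ over $X\times T$. The vectorization is exact on $(X,I)$ if the projection to $X$ of the efficient set of the lift is the set of minimizers. It is weakly exact if the projection of the weakly efficient set is the set of weak minimizers.*

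Under a convex vectorization, the lift of a convex problem has convex criteria.

**Example 2.1** **(i)** Any finite list of continuous increasing scalarizations is a vectorization, with $T$ a single point.

**(ii)** Let $C=\mathbb R^m_+$, $T=D^p$ and $V(A,y)=(y_i+g_{y_i}(A)k_0)_{i=1}^p$. This vectorization is convex, and $V(A,T)+\mathbb R^{mp}_+=(A+C)^p$. It is an equivalent form of the scheme of [12].

The test problems for our lower bounds come from the next lemma. Put $\Pi=\{\lambda:\langle\lambda,k_0\rangle=1\}$ and $\Lambda=C^*\cap\Pi$. The set $\Lambda$ is compact and convex, and has nonempty interior in $\Pi$.

**Lemma 2.2** *Let $p_1,\dots,p_M$ be smooth functions on $\Pi$. There are $\eta>0$ and a continuous affine map $E:[-2,2]^M\to\mathcal K$ with convex values such that*
$$G(E(a),E(b))=\eta\max_{\lambda\in\Lambda}\sum_i(a_i-b_i)p_i(\lambda).\tag{1}$$
*In particular, for each $M$ there is such a map satisfying*
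$$E(a)\le_C E(b)\iff a\le b.\tag{2}$$

**Proof.** Using a cut-off function, extend each $p_i|_\Lambda$ to a positively homogeneous function $\tilde p_i$ on $\mathbb R^m$ which is smooth away from $0$. Put
$$\sigma_a(u)=\tfrac12|u|-\eta\sum_i a_i\tilde p_i(-u).$$
For $|u|=1$, the Hessian of $\sigma_a$ annihilates $u$ and equals $\frac12\mathrm{Id}+O(\eta)$ on $u^\perp$, uniformly in $a$ and $u$. For small $\eta$, therefore, $\sigma_a$ is the support function of a compact convex set $E(a)\subset D$. The map $E$ is continuous and affine.

For compact convex sets, separation gives
$$G(A,B)=\max_{\lambda\in\Lambda}\big(\min\langle\lambda,A\rangle-\min\langle\lambda,B\rangle\big).$$
This yields (1). For (2), choose nonzero functions $p_i\ge0$ with disjoint supports in $\Lambda$. $\square$

## 3 Vectorization and Well-Posedness at a Minimizer

We first construct the three criteria. In this section $K$ denotes positive constants depending only on $m$, $C$ and $k_0$.

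**Lemma 3.1** *For $j=1,2,\dots$ there are finite families $\mathcal N_j$ of nonempty compact sets and $\mathcal P_j$ of singletons, all contained in one bounded set, with the following properties.*

**(i)** *$\log_2|\mathcal N_j|\le K2^{j(m-1)}$, and for every $B\in\mathcal K$ some $F\in\mathcal N_j$ satisfies $B\le_C F$ and $G(F,B)\le2^{-j}$.*

**(ii)** *$\log_2|\mathcal P_j|\le mj+K$, and for every singleton $B\in\mathcal K$ some $F\in\mathcal P_j$ satisfies the same two relations.*

**Proof.** For $A\in\mathcal K$, let $u_A(y)=g_y(A)$ on $D\cap k_0^\perp$. These functions are uniformly bounded and $L$-Lipschitz. Since $g_{y+rk_0}=g_y-r$, and $g_y(B)\le0$ for $y\in B$,
$$G(A,B)\le\max_{y\in B}\big(g_y(A)-g_y(B)\big)\le\|u_A-u_B\|_\infty .$$
By Kolmogorov and Tikhomirov [14], a bounded family of $L$-Lipschitz functions on a $d$-dimensional ball has uniform $\varepsilon$-nets of cardinality $\exp O(\varepsilon^{-d})$. Take such a net with $d=m-1$ and $\varepsilon=2^{-j-1}$, and translate the corresponding sets by $\varepsilon k_0$. This gives $\mathcal N_j$. For $\mathcal P_j$, translate an $(\varepsilon/L)$-net of $D$ by $\varepsilon k_0$. $\square$

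Let $\mathcal D$ be the disjoint union of all these families. Give each member a binary codeword as follows. One digit specifies $\mathcal N$ or $\mathcal P$. Then $j-1$ ones and a zero specify $j$. Finally, a block of fixed length specifies the member of that family. No codeword is an initial segment of another. The lengths are at most
$$K2^{j(m-1)}\ \text{ on }\mathcal N_j,\qquad (m+1)j+K\ \text{ on }\mathcal P_j.\tag{3}$$

Let $W$ be the set of nonempty finite concatenations of codewords. For $w\in W$, let $F_w$ be the set named by its last codeword. To a binary word $w$ of length $|w|$ attach the interval
$$J_w=\sum_{i\le|w|}2w_i3^{-i}+[0,3^{-|w|}]$$
of the Cantor construction. Different words of length $l$ have intervals at distance at least $3^{-l}$.

Choose $\kappa\in(0,1]$ with $\kappa G(A,F)\le1$ for all $A\in\mathcal K$ and $F\in\mathcal D$. Let $\{y_i\}_{i\ge1}$ be dense in $D$. For $A\in\mathcal K$ and $t\in[0,1]$ define
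$$P(A,t)=\sup_{w\in W}\Big(\kappa9^{-|w|}G(A,F_w)-\operatorname{dist}(t,J_w)^2\Big)^+,\qquad \Psi(A)=\sum_i2^{-i}g_{y_i}(A),$$
$$V(A,t)=\Big(t^2+P(A,t),\ (1-t)^2+P(A,t),\ \Psi(A)\Big).\tag{4}$$

**Lemma 3.2** *Let $B\in\mathcal K$, and let $F_1,F_2,\dots\in\mathcal D$ satisfy $B\le_C F_i$. Let $l_i$ be the total length of their first $i$ codewords. There is $s\in[0,1]$ such that, for the map (4) and all $\delta\ge0$, the inequality $V(A,t)\le V(B,s)+\delta\mathbf 1$ implies*
$$(t-s)^2\le\delta,\qquad G(A,F_i)\le\kappa^{-1}9^{l_i}\delta\quad(i\ge1).$$

**Proof.** Concatenate the codewords of the $F_i$ into an infinite word $\omega$, and put $s=\sum_i2\omega_i3^{-i}$. If $w\in W$ is an initial segment of $\omega$, then $F_w$ is one of the $F_i$, so $G(B,F_w)\le0$. Otherwise $\operatorname{dist}(s,J_w)\ge3^{-|w|}$. Hence $P(B,s)=0$.

Multiply the first two components of the assumed inequality by $1-s$ and $s$, and add. Since
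$$(1-s)t^2+s(1-t)^2=(t-s)^2+s(1-s),$$
we obtain $(t-s)^2+P(A,t)\le\delta$. If $w$ consists of the first $i$ codewords, then $s\in J_w$. Thus
$$\kappa9^{-l_i}G(A,F_i)\le P(A,t)+(t-s)^2\le\delta.\qquad\square$$

**Theorem 3.1** *The map (4) is a convex Lipschitz vectorization with the following properties.*

**(i)** *For every $B\in\mathcal K$ there is $s_B\in[0,1]$ such that, for $0<\delta\le\frac12$, the inequality $V(A,t)\le V(B,s_B)+\delta\mathbf 1$ implies*
$$|t-s_B|\le\sqrt\delta,\qquad G(A,B)\le K(\log1/\delta)^{-1/(m-1)}.$$

**(ii)** *It is exact on every problem.*

**(iii)** *A problem is $k_0$-well-posed at a minimizer $v$ if and only if its lift is well-posed at some efficient point $(v,s)$. One can take $s=s_{I(v)}$.*

**Proof.** Lipschitz continuity follows from Lemma 2.1(ii). The triangle inequality in that lemma gives
$$V(A,t)\le V(B,t)+G(A,B)^+\mathbf 1,\tag{5}$$
so $V$ is increasing. As observed by Asplund [15], the function
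$$t^2-\operatorname{dist}(t,J_w)^2=\max_{s\in J_w}(2st-s^2)$$
is convex. By Lemma 2.1(iii), $V_1$ is a supremum of convex functions of $(A,t)$, and $V_3$ is convex. So is $V_2=V_1+1-2t$.

(i) Choose $F_j\in\mathcal N_j$ for $B$ by Lemma 3.1, and let $s_B$ be given by Lemma 3.2. By (3), there is $K_1$, independent of $B$, with
$$\kappa^{-1}9^{l_j}2^j\le\exp(K_12^{j(m-1)}).$$
Whenever $\delta\le\exp(-K_12^{j(m-1)})$, we therefore have
$$G(A,B)\le G(A,F_j)+G(F_j,B)\le2^{1-j}.$$
Taking the largest such $j$ proves the estimate. If there is no such $j$, then $\log1/\delta$ is bounded, and the estimate follows from the boundedness of $G$.

(ii) Suppose that $A\le_C B$ and $B\not\le_C A$. Then $g_y(A)\le g_y(B)$ for all $y$, and $g_y(A)\le0<g_y(B)$ for some $y\in A$. By continuity in $y$, we get $\Psi(A)<\Psi(B)$. Hence $V(A,t)$ dominates $V(B,t)$ for every $t$, and efficient points project to minimizers.

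Now let $v$ be a minimizer, $s=s_{I(v)}$, and $V(I(x),t)\le V(I(v),s)$. Letting $\delta\to0$ in (i) gives $t=s$ and $I(x)\le_C I(v)$. Then also $I(v)\le_C I(x)$, so the two vectors are equal. Thus $(v,s)$ is efficient.

(iii) Let $s=s_{I(v)}$ and $\limsup\Delta(V(I(x_k),t_k),V(I(v),s))\le0$. By (i), $t_k\to s$ and $\limsup G(I(x_k),I(v))\le0$. If $(X,I)$ is $k_0$-well-posed at $v$, then $(x_k,t_k)\to(v,s)$.

Conversely, let the lift be well-posed at some $(v,s)$, and let $\limsup G(I(x_k),I(v))\le0$. By (5), well-posedness applies to the sequence $(x_k,s)$, so $x_k\to v$. $\square$

Neither the number of criteria nor the order of the estimate for $G(A,B)$ in (i) can be improved, even without convexity.

**Theorem 3.2** *No vectorization with at most two criteria is exact on all problems with $X\subset\mathbb R^2$ and $I$ continuous.*

**Proof.** Suppose that $V$ is such a vectorization. Repeating a criterion if necessary, we may assume $q=2$. Take $E$ as in (2) with $M=3$. For $s\in[0,1]$ put $A_s=E(s,-s,1)$ and $A'_s=E(s,-s,0)$.

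The set $A_s$ is minimal in the problem whose values are $A_s$ and all $A'_\sigma$ with $\sigma\ne s$. So some vector $z(s)=V(A_s,t_s)$ is dominated by no $V(A_s,t)$, and by no $V(A'_\sigma,t)$ with $\sigma\ne s$.

The set $A_s$ is not minimal in the problem with the two values $A_s$ and $A'_s$. Hence some $z'(s)=V(A'_s,t'_s)$ dominates $z(s)$. It is not smaller in both coordinates, since otherwise $V(A'_\sigma,t'_s)$ would dominate $z(s)$ for $\sigma$ near $s$.

Thus $z'(s)$ and $z(s)$ differ in exactly one coordinate, where a rational number lies strictly between them. Two different parameters $s,\sigma$ share the coordinate, say the first, and the rational number. Label them so that $z_2(\sigma)\le z_2(s)$. Then $z'_1(\sigma)<z_1(s)$ and $z'_2(\sigma)\le z_2(s)$, contrary to the choice of $z(s)$. $\square$

**Proposition 3.1** *Let $V$ be any vectorization and $B\mapsto s_B$ any map from $\mathcal K$ to $T$. There is $c>0$ such that, for every sufficiently small $\delta>0$, some $A,B\in\mathcal K$ satisfy*
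$$V(A,s_A)\le V(B,s_B)+\delta\mathbf 1,\qquad G(A,B)\ge c(\log1/\delta)^{-1/(m-1)}.$$

**Proof.** Choose a linear hyperplane $Y_0$ with $Y_0\cap C=\{0\}$. Then $\varphi(y)\ge c_0|y|$ on $Y_0$ for some $c_0>0$. The range of $V$ is bounded, so it is covered by fewer than $2^N$ cubes of side $\delta$, with $N=O(\log1/\delta)$.

Choose $2N$ points of $Y_0\cap D$ with mutual distances at least $c_1N^{-1/(m-1)}$, where $c_1>0$ depends only on $m$. There are at least $2^N$ subsets of size $N$. For two different ones, $A$ and $B$, the vectors $V(A,s_A)$ and $V(B,s_B)$ lie in the same cube. A point of $B\setminus A$ shows that $G(A,B)\ge c_0c_1N^{-1/(m-1)}$. $\square$

For a convex problem it is unnecessary to encode the whole set $I(v)$, because a few points at each scale force $x$ to be near $v$. We use the following theorem of Bárány, Katchalski and Pach [16]. For each $n$ there is $c_n>0$ with this property: if every $2n$ or fewer members of a finite family of convex sets in $\mathbb R^n$ have an intersection of diameter at least $1$, then the whole family has an intersection of diameter at least $c_n$.

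**Theorem 3.3** *Let $(X,I)$ be a convex problem with $n$ variables. Suppose that $v\in X$, $\gamma>0$, $p\ge1$ and*
$$G(I(x),I(v))\ge\gamma|x-v|^p\qquad(x\in X).$$
*Then there are $s\in[0,1]$ and $\gamma'>0$ such that the map (4) satisfies*
$$\Delta\big(V(I(x),t),V(I(v),s)\big)\ge\gamma'\big(|x-v|+|t-s|\big)^{46mnp}\qquad(x\in X,\ t\in[0,1]).$$

**Proof.** Fix $j$. For each $F\in\mathcal P_j$ with $I(v)\le_C F$, the set
$$X_F=\{x\in X:G(I(x),F)\le2^{-j}\}$$
is compact and convex, and contains $v$. If $x$ lies in all these sets, Lemma 3.1(ii) gives $g_b(I(x))\le2^{1-j}$ for all $b\in I(v)$. Hence $\gamma|x-v|^p\le2^{1-j}$. By [16], we can select $2n$ of these singletons $F$, allowing repetitions, so that
$$x\in X_F\text{ for all selected }F\quad\Longrightarrow\quad|x-v|\le R2^{-j/p},\tag{6}$$
where $R$ is independent of $j$.

List the selected singletons for $j=1,2,4,8,\dots$, and apply Lemma 3.2 to this list and $B=I(v)$ to obtain $s$. By (3), the total length $l$ of the codewords up to the scale $j=2^i$ satisfies
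$$l\le2n\big(2(m+1)j+K(i+1)\big)\le7mnj$$
for large $j$. Consequently $\kappa^{-1}9^l2^j\le2^{23mnj}$ for large $j$.

Suppose that $V(I(x),t)\le V(I(v),s)+\delta\mathbf 1$ with $\delta>0$ small. Let $j$ be the largest power of two with $\delta\le2^{-23mnj}$. Lemma 3.2 and (6) give $|x-v|\le R2^{-j/p}$ and $|t-s|\le\sqrt\delta$. By maximality, $\delta>2^{-46mnj}$. Hence
$$|x-v|+|t-s|\le R'\delta^{1/(46mnp)}$$
for a constant $R'$. Since $X$ is bounded, this holds for all $\delta>0$ after enlarging $R'$. Now let $\delta$ decrease to $\Delta(V(I(x),t),V(I(v),s))^+$. If this number is zero, then $(x,t)=(v,s)$. Otherwise we obtain the asserted inequality. $\square$

**Remark 3.1** **(1)** By (5), a forcing function of power type for the lift at $(v,s)$ is also one for $(X,I)$ at $v$. Thus (4) transfers Hölder well-posedness of convex problems in both directions.

**(2)** The exponent must grow at least linearly in $n$. With $E$ as in the proof of (2), the problem $I(x)=E(x,-x)$ on $[0,1]^n$ has $p=1$ at every point. Suppose that a lift with $q$ criteria has growth exponent $p'$ at some point above each $v$. On a set of $v$ of positive outer measure, $\gamma'$ is bounded away from zero. This set is a $(1/p')$-Hölder image of a subset of $\mathbb R^q$, so $p'\ge n/q$.

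## 4 Vectorization and Generalized Well-Posedness

Efficient sets of convex vector problems need not be closed, as has been known since Arrow, Barankin and Blackwell [17]. We show that every exact vectorization introduces this defect into some well-posed set problem. The failure is visible in the original variable $x$.

**Theorem 4.1** *Let $V$ be a vectorization, not necessarily convex, which is exact on all convex problems with two variables. Then there is such a problem $(X,I)$ with the following properties.*

**(i)** *It is generalized $k_0$-well-posed, and $k_0$-well-posed at every minimizer.*

**(ii)** *Its lift has a constant generalized minimizing sequence $(\tilde x,\tilde t)$ for which $\tilde x$ is not a minimizer. In particular, the lift is not generalized well-posed.*

**Proof.** Let $V$ have $q$ criteria. Put $N=2^q+1$, and take $E$ as in (2) with $M=N+3$. Let
$$X=\{x\in\mathbb R^2:0\le x_2\le1,\ x_2^2\le x_1\le2\},\qquad f(x)=\Big(x_2,\,-x_2,\,\frac{x_2^2}{3-x_1}\Big).$$
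Put $A(x,b)=E(f(x),b)$ for $b\in[-2,0]^N$. The components of $f$ are convex. Hence $x\mapsto A(x,b(x))$ is a convex problem whenever $b(\cdot)$ has continuous convex components.

Let $U_r=\{x\in X:x_2>0,\ |x|<r\}$. Call $z\in\mathbb R^q$ *$r$-protected* if it is dominated by no vector $V(A(x,b),t)$ with $x\notin U_r$. Every vector below an $r$-protected vector is $r$-protected.

Let $Z(b)$ be the set of limits of sequences
$$z^k=V(A(x^k,b^k),t_k),\quad\text{where } r_k\to0,\ x^k\in U_{r_k},\ b^k\to b,\ z^k\text{ is }r_k\text{-protected}.\tag{7}$$
A diagonal argument shows that $Z$ has a closed graph. By continuity and compactness,
$$Z(b)\subset V(A(0,b),T).\tag{8}$$
In particular, each $Z(b)$ is compact.

*Step 1: $Z(0)\ne\emptyset$.* Put $v^k=(k^{-2},k^{-1})$ and
$$\chi_k(x)=\min\{1,\ 1+k^2x_1-2kx_2\}.$$
This function is concave and nonnegative on $X$, and vanishes at $v^k$. If $\chi_k(x)<1$, then $0<x_2<2/k$ and $x_1<4/k^2$. So $\chi_k=1$ outside $U_{6/k}$.

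Since $f(x)\le f(v^k)$ only for $x=v^k$, the point $v^k$ is a minimizer of the convex problem $x\mapsto A(x,-2\chi_k(x)\mathbf 1)$. By exactness, some $V(A(v^k,0),t_k)$ is an efficient value of its lift. By monotonicity of $V$, this value is $(6/k)$-protected. Any cluster point of these values lies in $Z(0)$.

*Step 2: two directions give comparable vectors.* Fix a minimal element $z$ of $Z(0)$, and a sequence (7) converging to it. Given $b\in[-2,0]^N$, replace $b^k$ by the componentwise minimum of $b^k$ and $b$. The values do not increase, so they remain protected. Thus $Z(b)$ has an element below $z$, and hence a minimal element below $z$.

Let $u_1,\dots,u_N$ be the unit vectors of $\mathbb R^N$. For $0<\varepsilon\le1$, choose a minimal element $z(i,\varepsilon)\le z$ of $Z(-\varepsilon u_i)$. Since the graph of $Z$ is closed and $z$ is minimal, $z(i,\varepsilon)\to z$ as $\varepsilon\to0$.

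For each $i$ there is a set $S_i\subset\{1,\dots,q\}$, possibly empty, which is the support of $z-z(i,\varepsilon)$ for arbitrarily small $\varepsilon$. Since $N>2^q$, we have $S_i=S_j$ for some $i\ne j$. Fix $\varepsilon'$ such that $z-z(j,\varepsilon')$ has support $S_j$. Then choose a sufficiently small $\varepsilon$ such that $z-z(i,\varepsilon)$ has support $S_i$. We obtain
$$z(j,\varepsilon')\le z(i,\varepsilon).\tag{9}$$

*Step 3: the problem.* Take a sequence (7) with $b^k\to-\varepsilon u_i$ and $z^k\to z(i,\varepsilon)$. Put
$$\beta(x)=-\varepsilon(1-x_1/2)u_i-\varepsilon'\min\{x_1,1\}u_j.$$
The numbers $\eta_k=\|\beta(x^k)-b^k\|_\infty$ tend to zero. Passing to a subsequence, assume $\sum\eta_k\le1$. Define
$$\omega(s)=\sum_k\eta_k\min\{1,s/x^k_2\},\qquad b(x)=\beta(x)-\omega(x_2)\mathbf 1,\qquad I(x)=A(x,b(x)).$$
The function $\omega:[0,1]\to[0,1]$ is continuous and concave, with $\omega(0)=0$ and $\omega(x_2^k)\ge\eta_k$. So $(X,I)$ is a convex problem, $b(0)=-\varepsilon u_i$, and $b(x^k)\le b^k$.

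By (2), $I(x')\le_C I(x)$ holds exactly when $x'=x$, or when $x'_2=x_2$ and $1\le x'_1\le x_1$. Thus the minimizers form the closed set $\{x\in X:x_1\le1\}$. Moreover, if $v$ is a minimizer, $I(x)\le_C I(v)$ forces $x=v$. Compactness of $X$ and continuity of $I$ now give (i).

*Step 4: the lift.* We have $V(I(x^k),t_k)\le z^k$. The image of the lift is compact, so it contains an efficient value $w^k=V(I(\xi^k),s_k)\le z^k$. This value is $r_k$-protected. Either $w^k=z^k$, or $w^k$ dominates $z^k$, in which case $\xi^k\in U_{r_k}$. Hence every cluster point of $\{w^k\}$ belongs to $Z(-\varepsilon u_i)$ and lies below $z(i,\varepsilon)$. By minimality, $w^k\to z(i,\varepsilon)$.

The point $\tilde x=(2,0)$ is not a minimizer, and $I(\tilde x)=A(0,-\varepsilon'u_j)$. By (8) and (9), some $\tilde t\in T$ satisfies
$$V(I(\tilde x),\tilde t)=z(j,\varepsilon')\le\lim_k w^k.$$
So the constant sequence $(\tilde x,\tilde t)$ is generalized minimizing. By exactness, its limit is not efficient. This proves (ii). $\square$

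## 5 Vectorization and Extended Well-Posedness

For weak minimizers we first build a one-parameter family of scalarizations. We then freeze its parameter by adding opposite linear terms, a device similar to Fülöp's multiobjective reformulation of linear bilevel programs [18].

**Theorem 5.1** *There is a vectorization with two criteria and $T=[0,1]$ such that*

**(i)** *it is weakly exact on every problem;*

**(ii)** *a problem with $C$-lower semi-continuous $I$ is extended $k_0$-well-posed if and only if its lift is extended well-posed.*

*No vectorization with one criterion satisfies (i).*

**Proof.** The hyperspace $\mathcal K$ of the ball $D$ is a locally connected continuum (see [19]). By the Hahn–Mazurkiewicz theorem, there is a continuous surjection $s\mapsto B_s$ from $[0,1]$ onto $\mathcal K$. For $r\ge0$ put
$$\theta(r)=\frac r{1+r}\min_{s,t\in[0,1]}\Big(|s-t|+\big(r-Lh(B_s,B_t)\big)^+\Big).$$
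The minimum is continuous and nondecreasing in $r$, and positive for $r>0$. Hence $\theta$ is continuous and strictly increasing, $\theta(0)=0$, and $\theta(Lh(B_s,B_t))\le|s-t|$. Define
$$\rho_\pm(A,t)=\max_{s\in[0,1]}\big(\theta(G(A,B_s)^\pm)-|s-t|\big),\qquad\rho=\rho_+-\rho_-.$$
The function $\rho$ is continuous, increasing in $A$, and $2$-Lipschitz in $t$.

Taking $s=t$ gives $\rho_\pm(A,t)\ge\theta(G(A,B_t)^\pm)$. If $G(A,B_t)^\pm=0$, then $G(A,B_s)^\pm\le Lh(B_s,B_t)$ for all $s$, so $\rho_\pm(A,t)=0$. Therefore
$$\operatorname{sign}\rho(A,t)=\operatorname{sign}G(A,B_t).\tag{10}$$

We also have
$$G(A,A')<0\quad\Longrightarrow\quad\rho(A,t)<\rho(A',t).\tag{11}$$
Indeed, the hypothesis gives $G(A,B_s)<G(A',B_s)$ for all $s$. If $G(A,B_t)>0$, the maximum defining $\rho_+(A,t)$ is attained where $G(A,B_s)>0$, so it increases strictly when $A$ is replaced by $A'$. The case $G(A',B_t)<0$ is symmetric. In the remaining case, (11) follows from (10).

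Put $V(A,t)=(\rho(A,t)+2t,\ \rho(A,t)-2t)$. The Lipschitz bound in $t$ gives
$$\min_t\Delta(V(A,t),V(B,s))=\rho(A,s)-\rho(B,s).\tag{12}$$

(i) By (12), $(v,s)$ is weakly efficient exactly when $v$ minimizes $\rho(I(\cdot),s)$. By (11), such a point $v$ is a weak minimizer. Conversely, if $v$ is a weak minimizer and $B_s=I(v)$, then (10) gives $\rho(I(x),s)\ge0=\rho(I(v),s)$ for all $x$.

(ii) By (12), $(x_k,t_k)$ is an extended minimizing sequence of the lift exactly when
$$\rho(I(x_k),t_k)-\inf_{x\in X}\rho(I(x),t_k)\to0.$$
Suppose that $(X,I)$ is extended $k_0$-well-posed, and take such a sequence. We may assume $I(x_k)\to B$ and $t_k\to t$. Then $\rho(B,t)\le\rho(I(x),t)$ for all $x$, so (11) gives $G(I(x),B)\ge0$. Consequently
$$\inf_xG(I(x),I(x_k))\ge-Lh(I(x_k),B)\to0,$$
and a subsequence of $\{x_k\}$ converges to some $x^*$. For every $\varepsilon>0$, the closed set $\{x:I(x)\le_C B+\varepsilon k_0\}$ eventually contains $x_k$. Hence $I(x^*)\le_C B$. It follows that $x^*$ minimizes $\rho(I(\cdot),t)$, so $(x^*,t)$ is weakly efficient.

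Conversely, suppose that the lift is extended well-posed, and let $\{x_k\}$ be an extended minimizing sequence of $(X,I)$. We may assume $I(x_k)\to B_s$ for some $s$. Then $G(I(x),B_s)\ge0$ for all $x$. By (10), $\rho(I(x),s)\ge0$ and $\rho(I(x_k),s)\to0$. Thus $(x_k,s)$ has a subsequence converging to a weakly efficient point, and (i) completes the proof of (ii).

Finally, suppose that a vectorization $V$ with one criterion satisfies (i), and put $u(y)=\min_tV(\{y\},t)$. Problems with two values show that $u(y)<u(y')$ iff $y'-y\in\operatorname{int}C$. Take $y\in D\setminus(C\cup-C)$. For small $\varepsilon>0$ we get $u(0)=u(y)=u(\varepsilon k_0)>u(0)$, which is impossible. $\square$

In contrast with Theorem 3.1, this construction cannot be made convex by adding criteria. The proof counts dimensions by means of Minty's parametrization [20] of the normal cone map.

**Theorem 5.2** *If a convex vectorization with $q$ criteria is weakly exact on all convex problems with $n$ variables, then $q\ge mn$. Hence no convex vectorization is weakly exact on the convex problems of all dimensions.*

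**Proof.** Apply Lemma 2.2 to a basis $p_1,\dots,p_M$ of the polynomials of degree at most $2n$ on $\Pi$. Identify $a\in\mathbb R^M$ with $\sum a_ip_i$, and put $U=(-2,2)^M$. The set
$$Q=\{(a,z)\in[-2,2]^M\times\mathbb R^q:V(E(a),t)\le z\text{ for some }t\in T\}$$
is closed and convex.

Let $\mathcal S$ consist of all $(a,\nu)$ such that some $(\nu,-w)$ belongs to the normal cone of $Q$ at some point $(a,z)$. If $\pi$ is the nearest point projection onto $Q$, the Lipschitz map $\xi\mapsto(\pi\xi,\xi-\pi\xi)$ maps $\mathbb R^{M+q}$ onto the graph of the normal cone map. Hence $\mathcal S$ has Hausdorff dimension at most $M+q$.

Let $\mathcal M$ be the set of functionals
$$\mu(a)=\sum_{i=1}^n\mu_i\,a(\lambda_i),$$
where $\mu_i>0$ and the $\lambda_i$ are distinct points of the relative interior of $\Lambda$. For these points put
$$c_i(\lambda)=\prod_{j\ne i}\frac{|\lambda-\lambda_j|^2}{|\lambda_i-\lambda_j|^2}.$$
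The products of $c_i$ with affine functions have arbitrary value and gradient at $\lambda_i$, and zero value and gradient at the other points. Thus the parametrization of $\mathcal M$ by $(\mu_i,\lambda_i)_{i=1}^n$ has injective differential. So $\mathcal M$ contains a manifold of dimension $mn$, and it suffices to prove $U\times\mathcal M\subset\mathcal S$.

Fix $a\in U$ and $\mu\in\mathcal M$. Put
$$b_1(\lambda)=\prod_i|\lambda-\lambda_i|^2,\qquad b_i=\frac{c_i}{\mu_i}-\frac{c_1}{\mu_1}\quad(2\le i\le n).$$
On a small closed ball $X$ about $0\in\mathbb R^n$, consider the convex problem $I(x)=E(a+\sum x_ib_i)$. Since $\mu(b_i)=0$ for all $i$, no combination of the $b_i$ is negative throughout $\Lambda$. By (1), $0$ is a weak minimizer. Choose $t$ such that $(0,t)$ is weakly efficient, and put $z=V(E(a),t)$.

The convex set
$$Q'=\Big\{\Big(a+\sum x_ib_i,\ z'\Big):x\in X,\ z'<z\Big\}$$
is disjoint from $Q$, and its closure contains $(a,z)$. Separation gives a nonzero normal $(\nu,-w)$ to $Q$ at $(a,z)$ with $w\ge0$ and $\nu(b_i)=0$ for all $i$.

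If $b\in\mathbb R^M$ is nonnegative on $\Lambda$, then $(a-\varepsilon b,z)\in Q$ for small $\varepsilon>0$, so $\nu(b)\ge0$. Our polynomial space contains the constants. By the Hahn–Banach and Riesz theorems, $\nu$ is therefore represented by a nonnegative measure on $\Lambda$. The equation $\nu(b_1)=0$ concentrates this measure on the points $\lambda_i$. The other equations give $\nu=c\mu$ with $c\ge0$.

If $c=0$, then $w\ne0$ and $\langle w,z\rangle\le\langle w,V(E(a'),t')\rangle$ for all $a'$ and $t'$. Then $(0,t)$ is weakly efficient for the lift of $x\mapsto E(a+x_1\cdot1)$ on a small ball, where $1$ is the constant polynomial. By (1), $0$ is not a weak minimizer of that problem, which contradicts weak exactness. Hence $c>0$. Dividing the normal by $c$ gives $(a,\mu)\in\mathcal S$, as required. $\square$
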